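# Uniform Accuracy of Diffusion and Flow-Matching Samplers for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler is asymptotic-preserving (AP) if it has a stable, consistent zero-noise limit at bounded cost. It is uniformly accurate (UA) if its error bound does not depend on the terminal noise floor. Zhang (2026) obtains both properties by completing a base solver with one fitted terminal map, assuming that the base error stays small after multiplication by the Lipschitz constant of the denoiser. That assumption is verified there for Gaussian data. We remove it. For every data law with finite second moment, the terminal map amplifies $W_2$ error by at most $2$, up to a term linear in the switching scale, and $2$ is optimal. We then bound the base error itself. With the exact denoiser and bounded log-noise steps, explicit Runge–Kutta, exponential, and Adams-type solvers of order $p$ are UA of order $p$ in $W_1$ and of order $p/2$ in $W_2$, with constants independent of the data. Both exponents are sharp. The full order $p$ holds in $W_2$ for all log-concave laws and for densities bounded above and below on compact connected Lipschitz manifolds, with or without boundary. On the polynomial grid of EDM, $N$ updates give the corresponding rates $N^{-p}$ and $N^{-p/2}$ at every floor, without logarithmic factors.

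## 1 Introduction

A deterministic diffusion or flow-matching sampler lowers the noise level from $\sigma_{\max}$ to a requested floor $\varepsilon$. If the data lie on a lower-dimensional set, the integrated field becomes singular as $\varepsilon\to0$, and classical error constants diverge. Zhang (2026) studies this limit in the language of asymptotic-preserving schemes (Jin, 1999). The construction runs a base solver of resolution $h$ down to a switching scale $a$ and crosses the remaining interval in one fitted step. Theorem 1 of that paper bounds the error of the output law $q_{h,\varepsilon}$ against the noised data law $p_\varepsilon$ on $\mathbb R^d$:

$$
\sup_\varepsilon W_2(q_{h,\varepsilon},p_\varepsilon)\le\max\Big\{\sup_{\sigma\ge a}W_2(q^{\rm base}_{h,\sigma},p_\sigma),\ L_aW_2(q^{\rm base}_{h,a},p_a)+a\sqrt d\Big\}.\tag{1}
$$

Here $L_a$ is the global Lipschitz constant of the denoiser at level $a$.

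Two quantities in (1) remain to be controlled. The first is $L_a$. For the uniform law on the unit sphere, the denoiser has Jacobian $I/(da^2)$ at the origin, so a base estimate $O(h^p)$ yields only $O(h^{p/3})$ through (1). The second is the base error, which must be bounded uniformly as $a\to0$. Zhang (2026) computes it for several solvers on Gaussian data and assumes it in the other cases.

We control both quantities for arbitrary data. An entropy argument replaces $L_a$ by $2$. For the base solver we avoid stability estimates for trajectories. A step of log-length $\ell$ at level $\sigma$ changes the density of the sampler relative to $p_\sigma$ by $O(\ell^{p+1})$. The exact flow transports this relative density unchanged, and its velocity has bounded moments. Over the remaining noise interval, the step therefore contributes $O(\sigma\ell^{p+1})$ to the transport error. These contributions are summable down to zero noise.

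Earlier Wasserstein analyses of deterministic samplers control error propagation through Lipschitz or curvature bounds (Beyler and Bach, 2025; Stéphanovitch, 2026). Brosse and Dalalyan (2026) prove a data-independent local error bound for the Euler update, but their global bound contains an amplification factor that is not bounded a priori. The closest rates are those of Vardanyan and Dalalyan (2026), who obtain $N^{-1}$ and $N^{-2}$ in $W_2$ for exponential Euler and Heun schemes. Their covariance assumption forces $L_\sigma\le1+b\sigma^\gamma$, which excludes the sphere. Our condition for full $W_2$ order contains this class. These papers also treat score error and have better dependence on the dimension. Our results concern the exact denoiser.

Total variation bounds for general data are known at first order (Li et al., 2024) and at higher order (Huang et al., 2025; Li et al., 2025). They hold at a positive stopping level, with constants or logarithmic factors that grow as this level decreases. We borrow from Li et al. (2024) the idea of following a density ratio along numerical trajectories. Our use of test functions is in the spirit of Talay and Tubaro (1990). Specially designed samplers reach polylogarithmic dependence on the accuracy (Chen et al., 2026). Our question is the exact order of the standard fixed-order solvers.

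**Contributions.** (i) We prove the completion theorem with the optimal constant $2$ in place of $L_a$ (Theorem 1). (ii) We prove floor-uniform error bounds for base solvers of every order and for all data with finite second moment (Theorem 2). This makes AP and UA unconditional. (iii) We show that the worst-case $W_2$ order is exactly $p/2$, and that order $p$ holds under a Poincaré-type condition that requires no smoothness of the data (Propositions 2 and 3).

## 2 Preliminaries: posteriors and the probability flow

**Noised laws.** Throughout, $p_0$ is a law on $\mathbb R^d$ with finite second moment. Let $X_\sigma=X_0+\sigma Z$, where $X_0\sim p_0$ and $Z\sim\mathcal N(0,I)$ are independent, and let $p_\sigma$ denote both the law and the density of $X_\sigma$. The posterior, the denoiser, and the normalized residual are

$$
\pi_{x,\sigma}(dz)\propto e^{-|z-x|^2/(2\sigma^2)}p_0(dz),\qquad D(x,\sigma)=\int z\,\pi_{x,\sigma}(dz),\qquad \eta(x,\sigma)=\frac{x-D(x,\sigma)}{\sigma}.
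$$

Differentiation gives $\eta=-\sigma\nabla\log p_\sigma$ and $\nabla D=\sigma^{-2}\operatorname{Cov}(\pi_{x,\sigma})$.

**The flow.** The probability-flow equation is

$$
\frac{dx}{d\sigma}=\eta(x,\sigma).\tag{2}
$$

The field is smooth and has linear growth on compact intervals of positive noise (Appendix A). Its flow between two positive levels is therefore a diffeomorphism, and it transports the laws $p_\sigma$. Gaussian-interpolant flow matching reduces to (2) by a change of scale and time.

**Notation.** We write $W_1,W_2$ for the Wasserstein distances, $T_\#q$ for a pushforward, $\|\cdot\|_\nu$ for the $L^\nu$ norm of a random variable, and $\|\cdot\|$ for the operator norm.

## 3 Asymptotic preservation and uniform accuracy

We use the definitions of Zhang (2026). A sampler starts from $x^{(0)}\sim p_{\sigma_{\max}}$ and uses the exact denoiser. At resolution $h$ and floor $\varepsilon$ it returns a law $q_{h,\varepsilon}$.

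**Definition 1 (Asymptotic preservation).** A sampler that is consistent at each positive floor is AP if the following hold for all sufficiently small $h$.

1. The second moments of its iterates are bounded uniformly in $h$ and $\varepsilon$.
2. At fixed $h$, the number of updates is bounded uniformly in $\varepsilon$.
3. At fixed $h$, $q_{h,\varepsilon}$ has a $W_2$ limit $q_{h,0}$ as $\varepsilon\to0$.
4. $W_2(q_{h,0},p_0)\to0$ as $h\to0$.

**Definition 2 (Uniform accuracy).** A sampler is UA of order $p$ in $W_i$ if $\sup_{0\le\varepsilon\le\sigma_{\max}}W_i(q_{h,\varepsilon},p_\varepsilon)=O(h^p)$.

## 4 Fitted terminal maps without a Lipschitz factor

The fitted map is the DDIM step

$$
T_{a\to\varepsilon}(x)=D(x,a)+\varepsilon\eta(x,a)=\tfrac\varepsilon a\,x+\big(1-\tfrac\varepsilon a\big)D(x,a).\tag{3}
$$

Given a base solver and a switching scale $a=a(h)$, the *completed sampler* returns $q^{\rm base}_{h,\varepsilon}$ if $\varepsilon\ge a$, and $(T_{a\to\varepsilon})_\#q^{\rm base}_{h,a}$ if $\varepsilon<a$.

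**Theorem 1 (Lipschitz-free completion).** *For every law $q$ with finite second moment and all $0\le\varepsilon\le a$,*

$$
W_2\big((T_{a\to\varepsilon})_\#q,p_\varepsilon\big)\le\Big(2-\frac\varepsilon a\Big)W_2(q,p_a)+4(a-\varepsilon)\sqrt d.\tag{4}
$$

*At each fixed ratio $\varepsilon/a<1$, the factor $2-\varepsilon/a$ is optimal, even if the last term is replaced by any quantity that vanishes as $a\to0$.*

*For any base solver, put $e_h=\sup_{a\le\sigma\le\sigma_{\max}}W_2(q^{\rm base}_{h,\sigma},p_\sigma)$. Then*

$$
e_h\le\sup_{0\le\varepsilon\le\sigma_{\max}}W_2(q_{h,\varepsilon},p_\varepsilon)\le2e_h+4a\sqrt d.\tag{5}
$$

*Suppose that the base solver has uniformly bounded second moments, is consistent at each positive level, and needs no more updates to stop above $a$ than at $a$. If $a\to0$ and $W_2(q^{\rm base}_{h,a},p_a)\to0$, then the completed sampler is AP.*

Thus, when $a=O(h^p)$, the completed sampler is UA of order $p$ in $W_2$ exactly when $e_h=O(h^p)$. The base solver may be stochastic.

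On smooth closed manifolds, the quadratic terminal error found by Zhang (2026) also transfers with a bounded factor.

**Proposition 1 (Smooth-manifold completion).** *Let $p_0$ have a positive $C^2$ density on a compact, boundaryless, embedded $C^4$ manifold of positive dimension. There are $a_0,C>0$, depending on $p_0$, such that for all $q$ with finite second moment and all $0\le\varepsilon\le a\le a_0$,*

$$
W_2\big((T_{a\to\varepsilon})_\#q,p_\varepsilon\big)\le C\big(W_2(q,p_a)+a^2\big).
$$

Both results are proved in Appendix A.

## 5 Classification of samplers on arbitrary data

**Admissible solvers.** Take a grid $\sigma_{\max}=\sigma_0>\dots>\sigma_K=a$, and put $\ell_n=\log(\sigma_n/\sigma_{n+1})$. A *one-step rule* from level $\sigma$ to $\sigma e^{-\ell}$ maps $x$ to the last of finitely many stages

$$
y_i=x+\sigma\sum_{j<i}\beta_{ij}(\ell)\,\eta\big(y_j,\sigma e^{-c_j(\ell)}\big).\tag{6}
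$$

The coefficients are smooth on $[0,\infty)$, with $\beta_{ij}(0)=0$ and $0\le c_j(\ell)\le\ell$. An *Adams-type rule* is

$$
x^{(n+1)}=x^{(n)}+\sum_{j=0}^k\Big[\alpha_j(\ell_n)\big(x^{(n-j)}-x^{(n)}\big)+\sigma_n\beta_j(\ell_n)\,\eta\big(x^{(n-j)},\sigma_{n-j}\big)\Big].\tag{7}
$$

Its coefficients vanish at $\ell_n=0$ and are smooth in $\ell_n$ and in the ratios $\ell_{n-j}/\ell_n$, which must lie in $[1/2,2]$. A rule has integer order $p\ge1$ if its local error is $O(\ell^{p+1})$ for every smooth field $\eta$. For (7), this refers to exact history and fixed ratios.

An *admissible solver of order $p$* uses a rule (6) of order $p$. It may substitute a rule (7) of order $p$ at any step where the history is available and the ratio condition holds. To stop at $\varepsilon\ge a$, it truncates the grid and takes the shortened step with (6).

The form (6) includes DDIM (Song et al., 2021), EDM Heun (Karras et al., 2022), DPM-Solver-1/2/3 (Lu et al., 2022), and DPM-Solver++(2S) (Lu et al., 2025). It includes every explicit Runge–Kutta method with nodes in $[0,1]$, written in $\sigma$, in $\log\sigma$, or in a power of $\sigma$. The form (7) includes DPM-Solver++(2M) and Adams–Bashforth methods in $\sigma$, as used in DEIS (Zhang and Chen, 2023).

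The proofs also allow coefficients that depend smoothly on $\sigma\in[0,\sigma_{\max}]$, in which case the constants may depend on $\sigma_{\max}$. This admits the same Runge–Kutta methods in Rectified Flow time (Liu et al., 2023), provided that they are internally consistent.

**A condition for full $W_2$ order.** We say that $p_0$ satisfies the *posterior Poincaré inequality* with constant $\kappa$ if

$$
\mathbb E\operatorname{Var}\big(g(X_0)\mid X_s\big)\le\kappa^2s^2\,\mathbb E|\nabla g(X_0)|^2\tag{P}
$$

for all $0<s\le\sigma_{\max}$ and all $g\in C^1(\mathbb R^d)$ with Lipschitz gradient.

**Theorem 2 (Uniform accuracy for arbitrary data).** *For each admissible solver of order $p$ there are $c,C>0$, depending only on its rules, with the following property. Suppose that*

$$
\max_n\ell_n\le h\le c\,d^{-4},\qquad a\ge\underline a_h:=\sigma_{\max}\exp(-h^{-1/8}).\tag{8}
$$

*Put*

$$
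\mathcal E=d^{p+3}\sum_{n<K}\sigma_n\ell_n^{p+1},\qquad \Delta_\varepsilon=\begin{cases}\underline a_h,&\varepsilon\ge a,\\ a\sqrt d,&\varepsilon<a.\end{cases}
$$

*Then, for every $p_0$ with finite second moment and every $0\le\varepsilon\le\sigma_{\max}$, the completed sampler satisfies:*

1. $W_1(q_{h,\varepsilon},p_\varepsilon)\le C(\mathcal E+\Delta_\varepsilon)$.
2. $W_2(q_{h,\varepsilon},p_\varepsilon)\le C\big(\sqrt{\sigma_{\max}\mathcal E}+\mathcal E+\Delta_\varepsilon\big)$.
3. *If (P) holds, then* $W_2(q_{h,\varepsilon},p_\varepsilon)\le C\big((1+\kappa)\mathcal E+\Delta_\varepsilon\big)$.

The proof is in Appendices B and C. For small $h$, the lower bound on $a$ in (8) allows every switching scale that is a power of $h$.

**Proposition 2 (Laws satisfying (P)).** *Condition (P) holds in each of the following cases.*

1. *The law is log-concave, possibly on a proper affine subspace. Then $\kappa=1$.*
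2. *The law has a density bounded above and away from zero with respect to a law satisfying (P).*
3. *The law has a density bounded above and away from zero on a compact connected Lipschitz submanifold of positive dimension, with or without boundary.*
4. *For some $b,\gamma>0$, the denoiser $D(\cdot,s)$ is $(1+bs^\gamma)$-Lipschitz for all $s\le\sigma_{\max}$.*

The proof is in Appendix D. Theorem 2 gives the following classification.

**Corollary 1 (Bounded log-noise steps).** *Complete an admissible solver of order $p$ on grids satisfying (8), with $a(h)\to0$. The sampler is AP for every $p_0$.*

*If $a=O(h^p)$, it is UA of order $p$ in $W_1$, and also in $W_2$ under (P).*

*If $a=O(h^{p/2})$, it is UA of order $p/2$ in $W_2$. With this switching scale it is UA of order $p$ in $W_2$ for the laws of Proposition 1 whose manifold is connected.*

| Update rule | $W_1$, all data | $W_2$, all data | $W_2$, under (P) | Status in Zhang (2026) |
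|---|---|---|---|---|
| DDIM, DPM-Solver-1, EDM Euler | $1$ | $1/2$ | $1$ | Gaussian data |
| EDM Heun, DPM-Solver-2 | $2$ | $1$ | $2$ | Gaussian data |
| DPM-Solver++ (2S, 2M) | $2$ | $1$ | $2$ | conditional |
| DPM-Solver-3 | $3$ | $3/2$ | $3$ | conditional |
| Order-$p$ Runge–Kutta or Adams–Bashforth in $\sigma$ (DEIS) | $p$ | $p/2$ | $p$ | conditional |

*Table 1. Proved UA orders with $\max_n\ell_n\le h$, $a\asymp h^p$, and the terminal map (3). Multistep rules are started by a one-step rule of the same order. Every row is AP for all data.*

**The EDM grid.** A uniform log-noise grid with $a\asymp h^p$ needs about $h^{-1}\log(1/h)$ updates. A polynomial grid removes the logarithm.

**Corollary 2 (Rates in the number of updates).** *Fix $\rho>p$. Run an admissible solver of order $p$ on $\sigma_n=\sigma_{\max}(1-n/N)^\rho$, $0\le n<N$, and complete it by (3). Its output laws $q_{N,\varepsilon}$ satisfy, for all $N$, $p_0$, and $0\le\varepsilon\le\sigma_{\max}$,*

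$$
W_1(q_{N,\varepsilon},p_\varepsilon)\le C\sigma_{\max}N^{-p},\qquad W_2(q_{N,\varepsilon},p_\varepsilon)\le C\sigma_{\max}N^{-p/2}.
$$

*Under (P), $W_2(q_{N,\varepsilon},p_\varepsilon)\le C(1+\kappa)\sigma_{\max}N^{-p}$. The constant $C$ depends only on the rules, $\rho$, and $d$.*

This is the schedule of Karras et al. (2022) with smallest positive level $\sigma_{\max}N^{-\rho}$. Their value $\rho=7$ covers all orders up to six. On any connected manifold from Proposition 2, every order $p$ is thus attained with $O(N)$ denoiser evaluations and the one-evaluation terminal map.

**Sharpness.** Say that a one-step rule has *exact order $p$* if it has order $p$ and the coefficient of $\ell^{p+1}$ in its local error is nonzero at some $(x,\sigma)$, for some one-dimensional data law. DDIM, DPM-Solver-2, and Heun have this property by the Gaussian expansions in Appendix E of Zhang (2026).

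**Proposition 3 (The universal orders are optimal).** *For every one-step rule of exact order $p$, there are a compactly supported law $p_0$ on $\mathbb R$, a level $\sigma_{\max}$, a constant $c>0$, and a sequence $h\to0$ with the following property. On the uniform log-noise grid with step $h$ and $a\asymp h^{p+1}$,*

$$
W_1(q_{h,0},p_0)\ge ch^p,\qquad W_2(q_{h,0},p_0)\ge ch^{p/2}.
$$

The example, constructed in Appendix E, has a gap in its support. The solver places mass of order $h^p$ on the wrong side of the gap.

## 6 Conclusion

Fitted completion needs no Lipschitz bound on the denoiser, and admissible solvers need no assumed floor-uniform estimate. They keep their classical order in $W_1$ for all data. In $W_2$ they keep exactly half of it in the worst case, and all of it under the posterior Poincaré inequality.

As in Zhang (2026), the theory assumes the exact denoiser and exact initialization. We have not optimized the powers of $d$ or the step-size threshold. Stochastic solvers, and methods such as UniPC that reuse evaluations at predicted states, are covered by Theorem 1 but not by Theorem 2.

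## A Proofs for the fitted completion

### A.1 A data-independent posterior radius

**Lemma 1.** *For every $\sigma>0$ there is a smooth function $M_\sigma:\mathbb R^d\to[\sqrt d,\infty)$ with $|\nabla M_\sigma|\le1/\sigma$ such that*

$$
\Big(\int|z-x|^\nu\,\pi_{x,s}(dz)\Big)^{1/\nu}\le C_\nu\,\sigma M_\sigma(x)\qquad(x\in\mathbb R^d,\ 0<s\le2\sigma,\ \nu\ge1),\tag{9}
$$

$$
\int e^{M_\sigma^2/24}\,dp_\sigma\le e^d,\qquad\|M_\sigma\|_{L^\nu(p_\sigma)}\le C_\nu\sqrt d.\tag{10}
$$

*The constants depend only on $\nu$.*

*Proof.* By scaling, take $2\sigma=1$. Put

$$
\Gamma(y)=\log\int e^{|z-y|^2/4}\,\pi_{y,1}(dz)\in[0,\infty).
$$

Then $\int e^\Gamma dp_1=\mathbb Ee^{|Z|^2/4}=2^{d/2}$.

Fix $x,y$ and let $R=|x-y|+\sqrt{d+\Gamma(y)}$. Translate so that $y=0$. For $s\le1$,

$$
\pi_{x,s}(dz)\propto e^{\langle x,z\rangle}e^{-\beta|z-x|^2}\pi_{0,1}(dz),\qquad\beta=\tfrac12(s^{-2}-1)\ge0.
$$

By Markov's inequality, the ball $|z|\le2\sqrt{d+\Gamma(0)}$ has $\pi_{0,1}$-mass at least $1/2$. On this ball, $|z-x|\le2R$ and $\langle x,z\rangle\ge-2R^2$. The normalizing constant is therefore at least $\frac12e^{-2R^2-4\beta R^2}$.

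If $|z-x|>t\ge2R$, then $|z|\ge t/2$, and

$$
\langle x,z\rangle\le2R^2+|z|^2/8\le2R^2+|z|^2/4-t^2/32.
$$

Since $\Gamma(0)\le R^2$ and $e^{-\beta t^2}\le e^{-4\beta R^2}$, we obtain

$$
\pi_{x,s}(|z-x|>t)\le2e^{5R^2-t^2/32}.
$$

Integrating this tail bounds the left side of (9) by $C_\nu R$, for every $y$. Hence (9) holds for the $(1/\sigma)$-Lipschitz function

$$
M^0(x)=\inf_y\Big\{|x-y|/\sigma+\sqrt{d+\Gamma(y)}\Big\}.
$$

Convolve $M^0$ with a smooth probability density supported in the ball of radius $\sigma$, and add $1$. The result $M_\sigma$ is smooth and $(1/\sigma)$-Lipschitz, and $M^0\le M_\sigma\le M^0+2$.

Taking $x=X_0+\sigma Z$ and $y=X_0+2\sigma Z$ gives $M_\sigma(x)^2\le3(|Z|^2+\Gamma(y)+d+4)$. By Cauchy–Schwarz, $\mathbb Ee^{M_\sigma^2/24}\le2^{d/2}e^{(d+4)/8}\le e^d$. The moment bounds follow. ∎

For an *anchor* $(y,\sigma)$, define the $1$-Lipschitz function $R(x)=|x-y|+\sigma M_\sigma(y)$. It dominates $\sigma M_\sigma(x)$, so (9) gives

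$$
s\,|\eta(x,s)|\le CR(x)\qquad(x\in\mathbb R^d,\ 0<s\le2\sigma).\tag{11}
$$

### A.2 Proof of Theorem 1

Let $(X,Y)$ be an optimal coupling of $q$ and $p_a$, and put $W=\|X-Y\|_2$. Given $(X,Y)$, draw $X'\sim\pi_{X,a}$ and $X_0\sim\pi_{Y,a}$. Then $Z=(Y-X_0)/a$ is standard Gaussian and independent of $X_0\sim p_0$. Set $\xi=(Y-X')/a$ and $\alpha=\|\xi\|_2$, which is finite by (9). Conditional Jensen gives

$$
\|D(X,a)-Y\|_2\le a\alpha,\qquad\|D(Y,a)-Y\|_2\le a\sqrt d.
$$

The posteriors at level $a$ form an exponential family, so

$$
\mathrm{KL}(\pi_{x,a}\|\pi_{y,a})+\mathrm{KL}(\pi_{y,a}\|\pi_{x,a})=a^{-2}\langle x-y,D(x,a)-D(y,a)\rangle.
$$

By the chain rule, data processing, and Cauchy–Schwarz,

$$
\mathrm{KL}(\operatorname{Law}\xi\,\|\operatorname{Law}Z)\le\mathbb E\,\mathrm{KL}(\pi_{X,a}\|\pi_{Y,a})\le\frac Wa(\alpha+\sqrt d).
$$

Talagrand's (1996) inequality states that $W_2^2(\mu,\mathcal N(0,I))\le2\,\mathrm{KL}(\mu\|\mathcal N(0,I))$. Since $W_2(\operatorname{Law}\xi,\operatorname{Law}Z)\ge|\alpha-\sqrt d|$, it follows that

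$$
(\alpha+\sqrt d)(\alpha-3\sqrt d)\le(\alpha-\sqrt d)^2\le\frac{2W}a(\alpha+\sqrt d).
$$

Hence $a\alpha\le2W+3a\sqrt d$, and $\|D(X,a)-X_0\|_2\le2W+4a\sqrt d$. With $r=\varepsilon/a$,

$$
T_{a\to\varepsilon}(X)-(X_0+\varepsilon Z)=r(X-Y)+(1-r)\big(D(X,a)-X_0\big).
$$

This proves (4), and (5) follows.

For optimality, take $p_0=\frac12(\delta_{-1}+\delta_1)$ and $q=\frac12(\delta_\theta+\delta_1)$, with $0<\theta<1$. Here $D(x,a)=\tanh(x/a^2)$. As $a\to0$ at fixed $r$, the input distance tends to $(1+\theta)/\sqrt2$ and the output distance tends to $(2-r+r\theta)/\sqrt2$. Now let $\theta\to0$.

For AP, (4) bounds the second moment of the final state, and completion adds one update. The difference $T_{a\to\varepsilon}-T_{a\to0}=\varepsilon\eta(\cdot,a)$ tends to zero in $L^2(q^{\rm base}_{h,a})$ by (11), which gives the terminal limit. Its consistency is (4) at $\varepsilon=0$. ∎

### A.3 Proof of Proposition 1

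Under these hypotheses, Theorem 2 of Zhang (2026) gives $W_2((T_{a\to\varepsilon})_\#p_a,p_\varepsilon)\le C(a^2-\varepsilon^2)$ for $a\le a_0$. It therefore suffices to prove

$$
\|D(X,a)-D(Y,a)\|_2\le C\|X-Y\|_2+Ca^2\qquad\text{whenever }Y\sim p_a.
$$

Let the manifold $\mathcal M$ have dimension $m$ and reach $\varrho>0$. For $z,z'\in\mathcal M$, the distance from $z'-z$ to $T_z\mathcal M$ is at most $|z'-z|^2/(2\varrho)$ (Federer, 1959, Theorem 4.18). So if $x$ is within $\varrho/2$ of $\mathcal M$ and $z$ is its nearest point, then

$$
\tfrac12|z'-z|^2\le|x-z'|^2-|x-z|^2\le\tfrac32|z'-z|^2.
$$

Since $p_0(B(z,t))\asymp t^m$ for $t\le1$, this gives $\int|z'-z|^2\pi_{x,a}(dz')\le Ca^2$. Thus $\|\nabla D(x,a)\|\le C$ on this tube.

Suppose that $Y$ is within $\varrho/4$ of $\mathcal M$. If $|X-Y|\le\varrho/4$, the segment joining them lies in the tube. Otherwise, $|D(X,a)-D(Y,a)|\le\operatorname{diam}\mathcal M\le C|X-Y|$. In both cases the difference is at most $C|X-Y|$. The remaining event has probability at most $\mathbb P(a|Z|>\varrho/4)\le Ca^4$, and the difference is bounded on it. ∎

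## B A regularized sampler with bounded density ratio

In Appendices B and C, constants depend only on the rules unless stated otherwise.

**Lemma 2 (Growth).** *Fix an anchor $(y,\sigma)$, and consider states at levels at most $\sigma$. An update with $\ell_n\le L$ produces a state whose $R$-value is at most $e^{C_L\ell_n}$ times the largest $R$-value of its inputs. The exact flow over log-length $\ell$ multiplies $R$ by at most $e^{C\ell}$. The terminal map multiplies it by at most $C$.*

*Proof.* The coefficients in (6) and (7) are at most $C_L\ell_n$, and every evaluation level $s$ is at least $e^{-L}\sigma_n$. By (11), $\sigma_n|\eta(x,s)|\le C_LR(x)$. Also $|x-x'|\le R(x)+R(x')$. Induction over the stages bounds the displacement by $C_L\ell_n$ times the largest input value of $R$, and $R$ is $1$-Lipschitz. The other two claims follow from (11), with Gronwall's inequality for the flow. ∎

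**Lemma 3 (Local defect).** *Let $\Phi$ be the exact flow from $\sigma$ to $\sigma e^{-\ell}$. Let $\Psi$ be a rule (6) of order $p$, or a rule (7) of order $p$ whose history is the exact trajectory through its input. Put $e=\Phi^{-1}\circ\Psi-\mathrm{id}$. There is $\tau_0>0$ such that, whenever $\tau:=\ell M_\sigma(x)^2\le\tau_0$,*

$$
|e(x)|/\sigma+\|\nabla e(x)\|\le C\tau^{p+1}.
$$

*Proof.* Fix $x$ and write $M=M_\sigma(x)\ge1$. Introduce local coordinates $(u,t)$ by

$$
x'=x+\sigma u/M,\qquad s=\sigma e^{-t/M^2},\qquad|u|\le1,\quad|t|\le\tfrac12.
$$

In the variable $\xi=(z-x)/(\sigma M)$, the posterior $\pi_{x',s}$ has density proportional to $e^{\Theta}$ with respect to $p_0$, where

$$
\Theta=e^{2t/M^2}\big(\langle\xi,u\rangle-M^2|\xi|^2/2\big).
$$

Each derivative of $\Theta$ in $(u,t)$ of a fixed positive order, taken in unit directions, is bounded by $C(1+|\xi|^2)$. By (9) and $M_\sigma(x')\le2M$, each posterior moment of $|\xi|$ is bounded by a constant depending only on its order.

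Derivatives of the posterior mean of $\xi$ are finite sums of products of posterior expectations, each involving only $\xi$ and derivatives of $\Theta$. Therefore

$$
G(u,t):=\int\xi\,d\pi_{x',s}-u/M^2
$$

and its derivatives of each fixed order are bounded in operator norm, uniformly in $x,\sigma,d,p_0$.

In these coordinates, (2) reads $du/dt=G$, the step has length $\tau$, and $\eta=-Me^{t/M^2}G$. A term $\sigma\beta(\ell)\eta$ in either rule becomes $-M^2\beta(\tau/M^2)e^{t/M^2}G$. The stage times become $M^2c_j(\tau/M^2)$, and the history times are bounded multiples of $\tau$. If a smooth function $\beta$ vanishes at zero, then $\tau\mapsto M^2\beta(\tau/M^2)$ vanishes at zero and has derivatives bounded on $[0,1]$, uniformly in $M\ge1$.

Consequently, for $|u|\le1/2$ and step lengths up to some $\tau_0$, all stages and flows stay in the coordinate domain. The rescaled defect $\hat e(u,\tau)$ has uniformly bounded derivatives up to order $p+2$. The order condition gives $\partial_\tau^j\hat e(u,0)=0$ for all $u$ and all $j\le p$, and hence the same for $\nabla_u\hat e$. Taylor's theorem yields $|\hat e|+\|\nabla_u\hat e\|\le C\tau^{p+1}$. Finally, $e(x)=\sigma\hat e(0,\tau)/M$ and $\nabla e(x)=\nabla_u\hat e(0,\tau)$. ∎

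We now switch off the defect where $M_\sigma$ is large. This modification is used only in the analysis. Fix a smooth function $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\Phi_n$ and $\Psi_n$ be the exact and numerical maps of step $n$. Define

$$
v_n=\zeta\big(M_{\sigma_n}-\ell_n^{-1/8}\big)\,\big(\Phi_n^{-1}\circ\Psi_n-\mathrm{id}\big),\qquad\tilde x_{n+1}=\Phi_n\big(\tilde x_n+v_n(\tilde x_n)\big),\qquad\tilde x_0=x^{(0)}.
$$

We will show inductively that these steps are diffeomorphisms. Earlier states are then smooth functions $\tilde x_{n-j}=H_j(\tilde x_n)$ of the current state. For a rule (7), $\Psi_n(x)$ means the update with history $H_j(x)$.

For $\sigma_{n+1}\le s<\sigma_n$, let $\tilde x(s)$ be the exact flow of $\tilde x_n+v_n(\tilde x_n)$ from $\sigma_n$ to $s$. Write its law as $w_sp_s$, and put $b_n=d^{p+2}\ell_n^{p+1}$.

**Lemma 4 (Regularized sampler).** *Assume (8) with $c$ sufficiently small.*

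1. *We have $|v_n|\le\sigma_n\ell_n$ everywhere, and $\|v_n(\tilde x_n)\|_3\le C\sigma_nb_n$.*
2. *We have $1/2\le w_s\le2$. For $\theta\in[0,1]$, the law of $\tilde x_n+\theta v_n(\tilde x_n)$ is at most $2p_{\sigma_n}$.*
3. *We have $\|w_s-1\|_{L^3(p_s)}\le C\sum_{n:\sigma_n>s}b_n$.*
4. *We have $\|x^{(n)}-\tilde x_n\|_2\le\underline a_h$ for all $n\le K$.*

*Proof.* Write $M=M_{\sigma_n}(x)$ and $\Lambda=\sum_n\ell_n\le h^{-1/8}$. Define

$$
\delta_n(x)=M^2\big(|v_n(x)|/\sigma_n+\|\nabla v_n(x)\|\big).
$$

*Size of the perturbations.* We prove by induction on $n$ that

$$
\delta_n(x)\le C\ell_n^{p+1}M^{2p+4}\,\mathbf 1\{M\le2\ell_n^{-1/8}\}+Ch^{3/8}\sum_{j=1}^k\delta_{n-j}(H_j(x)),\tag{12}
$$

$$
\sup_x\delta_n(x)\le C_1\ell_nh^{1/4},\tag{13}
$$

where the sum in (12) is absent for a one-step update. For small $h$, (13) gives $|v_n|\le\sigma_n\ell_n$ and $\|\nabla v_n\|\le1/2$. Thus $\mathrm{id}+\theta v_n$ is a diffeomorphism of $\mathbb R^d$ for $\theta\in[0,1]$, as required for the next step.

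The function $\delta_n$ vanishes unless $M\le2\ell_n^{-1/8}$. In that case $\tau=\ell_nM^2\le4h^{3/4}\le\tau_0$. The cutoff has gradient at most $C/\sigma_n$, so Lemma 3 proves (12) for a one-step update.

For a rule (7), use the local coordinates of Lemma 3 at $x$, and put $Q=\sum_{j=1}^k\delta_{n-j}(H_j(x))$. In these coordinates, the value and Jacobian of $v_{n-j}$ at $H_j(x)$ are at most $CMQ$. This is small, since $MQ=O(\ell_n^{7/8})$ by the induction hypothesis and the ratio condition. We have

$$
H_j+v_{n-j}\circ H_j=\Phi_{n-j}^{-1}\circ H_{j-1},\qquad H_0=\mathrm{id},
$$

and the rescaled flows have bounded first and second derivatives. Induction on $j$ shows that $H_j(x)$ stays in the coordinate domain and that $H_j$ differs from the exact history by at most $CMQ$, both in value and in Jacobian at $x$.

The history enters the rescaled update through functions with bounded first and second derivatives, multiplied by coefficients of size $O(\tau)$. The defect thus differs from that of Lemma 3 by at most $C\tau MQ$, in value and in Jacobian. Multiplying by $M^2$ and using $\ell_nM^5\le Ch^{3/8}$ proves (12).

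The first term of (12) is at most $C\ell_n^{1+(3p-2)/4}\le C\ell_nh^{1/4}$. Since $\ell_{n-j}\le2\ell_n$, the second is at most $\frac12C_1\ell_nh^{1/4}$ for small $h$. Choosing $C_1=2C$ proves (13).

*Density ratios.* Put

$$
J_n^\theta(x)=\frac{p_{\sigma_n}(x+\theta v_n(x))}{p_{\sigma_n}(x)}\det\big(I+\theta\nabla v_n(x)\big).
$$

By (9), $|\nabla\log p_{\sigma_n}|\le CM/\sigma_n$ on the segment from $x$ to $x+v_n(x)$. The log-determinant is at most $2d\|\nabla v_n\|$ in absolute value, and $d\le M^2$. Hence $|\log J_n^\theta|\le C\delta_n$.

Along a trajectory, the map $\mathrm{id}+\theta v_n$ divides the density relative to $p_{\sigma_n}$ by $J_n^\theta$. The exact flow preserves the relative density. Therefore

$$
\log w_s(\tilde x(s))=-\sum_{n:\sigma_n>s}\log J_n^1(\tilde x_n).\tag{14}
$$

By (13), this is at most $Ch^{1/4}\Lambda\le Ch^{1/8}\le\log2$ in absolute value. The same bound holds when the last perturbation is multiplied by $\theta$. This proves part 2.

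By part 2 and (10), the first term of (12), evaluated at $\tilde x_n$, has $L^3$ norm at most $Cb_n$. When the second term is present, $b_{n-j}\le2^{p+1}b_n$. Induction gives $\|\delta_n(\tilde x_n)\|_3\le Cb_n$, which completes part 1. Since $1/2\le w_s\le2$,

$$
\|w_s-1\|_{L^3(p_s)}\le C\|\log w_s(\tilde x(s))\|_3.
$$

Part 3 now follows from (14).

*Comparison with the actual sampler.* The two sequences coincide outside the event $B$ that $M_{\sigma_n}(\tilde x_n)>\ell_n^{-1/8}$ for some $n$. By part 2 and (10),

$$
\mathbb P(B)\le2\sum_ne^{d-\ell_n^{-1/4}/24}\le C\Lambda\,e^{d-h^{-1/4}/48},
$$

where we used $e^{-\ell^{-1/4}/48}\le C\ell$.

Apply Lemma 2 with anchor $(x^{(0)},\sigma_{\max})$. Because $|v_n|\le\sigma_n\ell_n\le\ell_nR$, both sequences stay within $e^{C\Lambda}\sigma_{\max}M_{\sigma_{\max}}(x^{(0)})$ of $x^{(0)}$. Hölder's inequality gives

$$
\|x^{(n)}-\tilde x_n\|_2\le Ce^{C\Lambda}\sigma_{\max}\sqrt d\;\mathbb P(B)^{1/4}\le\sigma_{\max}\exp\Big(Cd+Ch^{-1/8}-\frac{h^{-1/4}}{192}\Big).
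$$

This is at most $\underline a_h$ when $h\le cd^{-4}$ and $c$ is small. ∎

## C Proofs of the uniform-accuracy bounds

Let $\tilde q=w_ap_a$ be the law of $\tilde x_K$. Note that $\sum_n\sigma_nb_n=\mathcal E/d$.

**Lemma 5 (Weak error).** *Assume (8). Let $f\in C^1(\mathbb R^d\times[a,\sigma_{\max}])$ satisfy $f(\cdot,a)\in L^1(p_a)$, and put $\dot f=\partial_sf+\eta\cdot\nabla f$. If*

$$
\|\nabla f(\cdot,s)\|_{L^{3/2}(p_s)}+\|\dot f(\cdot,s)\|_{L^{3/2}(p_s)}\le A\qquad\text{for all }s,
$$

*then $\big|\int f(\cdot,a)\,d(\tilde q-p_a)\big|\le CA\,\mathcal E/d$.*

*Proof.* Apply the chain rule along the regularized and exact trajectories from the same initial point. Subtracting and taking expectations gives

$$
\begin{aligned}
\int f(\cdot,a)\,d(\tilde q-p_a)={}&-\int_a^{\sigma_{\max}}\!\!\int\dot f\,(w_s-1)\,dp_s\,ds\\
&+\sum_n\int_0^1\mathbb E\big[\nabla f(\tilde x_n+\theta v_n(\tilde x_n),\sigma_n)\cdot v_n(\tilde x_n)\big]\,d\theta.
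\end{aligned}
$$

All terms are integrable by Lemma 4. By Hölder's inequality and part 3 of that lemma, the first term is at most

$$
CA\int_a^{\sigma_{\max}}\sum_{n:\sigma_n>s}b_n\,ds\le CA\sum_n\sigma_nb_n
$$

in absolute value. Parts 1 and 2 give the same bound for the second term. ∎

The next lemma combines two known comparisons of $W_2$, one with the $\dot H^{-1}$ norm (Peyre, 2018) and one with the Zolotarev distance (Bołbotowski and Bouchitté, 2025). We need a single test function that serves for both. We obtain it by a regularization of the type introduced by Lasry and Lions (1986).

**Lemma 6 (A test function for $W_2$).** *Let $\mu,\mu'$ have finite second moments, and put $W=W_2(\mu,\mu')$. There is $\psi\in C^1$ with $2$-Lipschitz gradient such that*

$$
\int\psi\,d(\mu-\mu')\ge W^2/2,\qquad\|\nabla\psi\|_{L^2(\mu')}\le2W.
$$

*Proof.* An optimal coupling of $\mu$ and $\mu'$ is concentrated on pairs $(x,y)$ with $x\in\partial u(y)$, for some proper lower semicontinuous convex function $u$ (Villani, 2009, Theorem 5.10). The Moreau envelope $U(z)=\min_y\{u(y)+|z-y|^2/2\}$ is convex and has $1$-Lipschitz gradient. For such pairs, $\nabla U(x+y)=x$.

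Put $\psi(z)=U(2z)-|z|^2$. Its Hessian lies between $-2I$ and $2I$ almost everywhere, and $\nabla\psi(\frac{x+y}2)=x-y$. Hence $|\nabla\psi(y)|\le2|x-y|$, and

$$
\psi(x)-\psi(y)\ge|x-y|^2\int_{-1/2}^{1/2}(1-2|t|)\,dt=\tfrac12|x-y|^2.
$$

Integrate over the coupling. ∎

### C.1 Proof of Theorem 2

We first compare $\tilde q$ with $p_a$. Since $\eta(X_s,s)=\mathbb E[Z\mid X_s]$, we have $\|\eta(\cdot,s)\|_{L^6(p_s)}\le C\sqrt d$.

*The $W_1$ bound.* Apply Lemma 5 to a smooth $1$-Lipschitz function that does not depend on $s$. We may take $A=C\sqrt d$. Kantorovich–Rubinstein duality gives $W_1(\tilde q,p_a)\le C\mathcal E$.

*The general $W_2$ bound.* Let $W=W_2(\tilde q,p_a)$, and take $\psi$ from Lemma 6 with $\mu=\tilde q$ and $\mu'=p_a$. Since $W_2(p_s,p_a)\le\sigma_{\max}\sqrt d$,

$$
\|\nabla\psi\|_{L^2(p_s)}\le2W+2\sigma_{\max}\sqrt d.
$$

By Hölder's inequality, Lemma 5 applies to $f=\psi$ with $A=Cd(W+\sigma_{\max})$. Thus $W^2\le C\mathcal E(W+\sigma_{\max})$, and so $W\le C(\mathcal E+\sqrt{\sigma_{\max}\mathcal E})$.

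*The bound under (P).* With the same $\psi$, define

$$
g(z)=\mathbb E\psi(z+aZ),\qquad f(x,s)=\int g\,d\pi_{x,s},\qquad V(x,s)^2=\operatorname{Var}_{\pi_{x,s}}(g).
$$

The function $g$ has Lipschitz gradient, and Jensen's inequality gives $\|\nabla g\|_{L^2(p_0)}\le2W$. Condition (P) therefore gives $\|V(\cdot,s)\|_{L^2(p_s)}\le2\kappa sW$. The function $f$ is smooth, with

$$
\nabla f=s^{-2}\operatorname{Cov}_{\pi_{x,s}}\big(g(z),z-x\big),\qquad\partial_sf=s^{-3}\operatorname{Cov}_{\pi_{x,s}}\big(g(z),|z-x|^2\big).\tag{15}
$$

By (9) and Cauchy–Schwarz, $|\nabla f|+|\dot f|\le CVM_s^2/s$. Since $\|M_s^2\|_{L^6(p_s)}\le Cd$, Lemma 5 applies with $A=Cd\kappa W$. It yields

$$
\Big|\int f(\cdot,a)\,d(\tilde q-p_a)\Big|\le C\kappa W\mathcal E.
$$

It remains to compare $f(\cdot,a)$ with $\psi$. We have $\psi(X_a)-f(X_a,a)=\mathbb E[\psi(X_a)-g(X_0)\mid X_a]$. The Gaussian Poincaré inequality, applied conditionally on $X_0$, gives

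$$
\|\psi-f(\cdot,a)\|_{L^2(p_a)}\le\|\psi(X_a)-g(X_0)\|_2\le a\|\nabla\psi\|_{L^2(p_a)}\le2aW.
$$

By part 3 of Lemma 4, the integral of this difference against $\tilde q-p_a$ is at most $CaW\sum_nb_n\le CW\mathcal E$. Altogether $W^2\le C(1+\kappa)W\mathcal E$, so $W\le C(1+\kappa)\mathcal E$.

*All floors.* Part 4 of Lemma 4 gives $W_2(q^{\rm base}_{h,a},\tilde q)\le\underline a_h$. This proves the theorem at $\varepsilon=a$. For $\varepsilon>a$, apply that case to the truncated grid, which satisfies (8) and has no larger value of $\mathcal E$.

For $\varepsilon<a$, apply Lemma 2 with anchor $(\tilde x_K,a)$. Together with Lemma 4 and (10), it gives

$$
\|T_{a\to\varepsilon}(x^{(K)})-\tilde x_K\|_2\le C\big(\underline a_h+a\|M_a(\tilde x_K)\|_2\big)\le Ca\sqrt d.\tag{16}
$$

Since $W_2(p_a,p_\varepsilon)\le a\sqrt d$, the triangle inequality finishes the proof. ∎

### C.2 Proof of Corollary 1

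We have $\sigma_n\ell_n\le e^h(\sigma_n-\sigma_{n+1})$, so $\mathcal E\le Cd^{p+3}\sigma_{\max}h^p$. Theorem 2 shows that the base error tends to zero in $W_2$, uniformly on $[a,\sigma_{\max}]$. This gives consistency and bounded second moments. Truncating the grid adds no updates, so Theorem 1 gives AP.

The orders other than the last follow directly from Theorem 2. For the last, Proposition 2 and Theorem 2 give base error $O(h^p)$ on $[a,\sigma_{\max}]$. Proposition 1 then gives error $O(h^p+a^2)$ below $a$. ∎

### C.3 Proof of Corollary 2

Here constants may also depend on $\rho$ and $d$. Let $J=\lceil N^\theta\rceil$, with $\theta\in(0,1)$ chosen below, and put $a'=\sigma_{\max}(J/N)^\rho$ and $K'=N-J$.

The step leaving level $\sigma_{\max}(j/N)^\rho$ has log-length at most $\rho/(j-1)$. Also $\log(\sigma_{\max}/a')\le\rho\log N$. For large $N$, the grid on $[a',\sigma_{\max}]$ therefore satisfies (8) with $h=\rho/J$. Since $\rho>p$,

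$$
\mathcal E\le C\sigma_{\max}\sum_{j=1}^N(j/N)^\rho j^{-p-1}\le C\sigma_{\max}N^{-p}.
$$

Theorem 2 covers all floors $\varepsilon\ge a'$, with remainder $\underline a_h\le a'$.

For lower floors, use the anchor $(\tilde x_{K'-k},\sigma_{K'-k})$, with $k=0$ for a one-step solver. Its level is at most $2a'$ for large $N$. By Lemmas 2 and 4 and by (10),

$$
\|R(x^{(n)})\|_2\le\|R(\tilde x_n)\|_2+\underline a_h\le Ca'\qquad(K'-k\le n\le K').
$$

The remaining steps have log-length at most $\rho$ each and at most $\rho\log J$ in total. By Lemma 2, the output lies within $CJ^{C_*}a'$ of $x^{(K')}$ in $L^2$, where $C_*$ does not depend on $\theta$. Choose $\theta=(\rho-p)/(\rho+C_*)$. Then $J^{C_*}a'\le C\sigma_{\max}N^{-p}$. Together with $W_2(p_{a'},p_\varepsilon)\le a'\sqrt d$, this proves the bounds for large $N$.

The threshold on $N$ does not depend on the data. For the finitely many smaller values, Lemma 2 with anchor $(x^{(0)},\sigma_{\max})$ bounds the error by $C\sigma_{\max}$. ∎

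## D Posterior Poincaré inequalities

We prove the four parts of Proposition 2.

*Part 1.* On the affine hull of the support, each posterior $\pi_{x,s}$ is $s^{-2}$-strongly log-concave. The inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}_{\pi_{x,s}}(g)\le s^2\int|\nabla g|^2d\pi_{x,s}$. Average over $x\sim p_s$.

*Part 2.* The left side of (P) equals $\inf_F\mathbb E|g(X_0)-F(X_0+sZ)|^2$. Under the stated change of density, both sides of (P) therefore change by bounded factors.

*Part 3.* Let the manifold $\mathcal M$ have dimension $m$. It has a finite relatively open cover by sets that are bi-Lipschitz images of balls or half-balls in $\mathbb R^m$. In these charts $p_0$ is comparable to Lebesgue measure. In particular, $p_0(B(z,s))\ge cs^m$ for $z\in\mathcal M$ and $s\le\sigma_{\max}$. We claim that, for all $t>0$,

$$
I(t):=\iint_{|z-z'|\le t}|g(z)-g(z')|^2\,p_0(dz)\,p_0(dz')\le Ct^{m+2}\int|\nabla g|^2dp_0.\tag{17}
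$$

For a Lipschitz function $\hat g$ on a convex chart domain $\Omega$, integration along segments gives

$$
\int_{\Omega\cap(\Omega-v)}|\hat g(u+v)-\hat g(u)|^2du\le|v|^2\int_\Omega|\nabla\hat g|^2.
$$

Integrating over $|v|\le Ct$ proves (17) when $t$ is below a Lebesgue number of the cover. Integrating over all $v\in\Omega-\Omega$ proves a Poincaré inequality on each chart.

Nonempty chart overlaps have positive mass, and the overlap graph is connected. The averages of $g$ over any two charts thus differ by at most $C\|\nabla g\|_{L^2(p_0)}$. It follows that $I(\infty)\le C\int|\nabla g|^2dp_0$, which proves (17) for the remaining $t$.

Choose measurably a nearest point $z(y)\in\mathcal M$ to each $y$, and let $F(y)$ be the $p_0$-average of $g$ over $B(z(y),s)$. We have $|z(X_s)-X_0|\le2s|Z|$. By Jensen's inequality, the independence of $X_0$ and $Z$, and (17),

$$
\mathbb E|g(X_0)-F(X_s)|^2\le Cs^{-m}\,\mathbb EI\big(s(1+2|Z|)\big)\le Cs^2\int|\nabla g|^2dp_0.
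$$

*Part 4.* We use the variance argument of stochastic localization (Chen and Eldan, 2022). Put $\mathcal V(s)=\mathbb E\operatorname{Var}(g(X_0)\mid X_s)$ and $f(x,s)=\int g\,d\pi_{x,s}$. Comparison with the estimator $g(X_s)$ shows that $\mathcal V$ is finite and that

$$
\limsup_{s\to0}\mathcal V(s)/s^2\le\mathbb E|\nabla g(X_0)|^2.
$$

Realize $X_s=X_0+B_{s^2}$ with a Brownian motion $B$. Then $f(X_s,s)$ is a reverse martingale with square-integrable increments. Itô's isometry for the time-reversed process gives $\mathcal V'(s)=2s\,\mathbb E|\nabla f(X_s,s)|^2$ in integrated form.

The hypothesis says that $\|\operatorname{Cov}(\pi_{x,s})\|\le s^2(1+bs^\gamma)$. By (15) and Cauchy–Schwarz, $\mathcal V'\le2(1+bs^\gamma)\mathcal V/s$. Gronwall's inequality gives (P) with $\kappa=\exp(b\sigma_{\max}^\gamma/\gamma)$. ∎

## E Sharpness of the universal orders

We prove Proposition 3.

*Opening a gap.* For a one-dimensional data law $\mu$, expand the defect of Lemma 3 as $e(x)=\gamma_\mu(x,\sigma)\ell^{p+1}+O(\ell^{p+2})$. The coefficient $\gamma_\mu$ is a polynomial in finitely many derivatives of $\eta$. Derivatives of the Gaussian kernel are bounded and continuous, so $\gamma_\mu(x,\sigma)$ is jointly continuous in $x$, in $\sigma>0$, and in $\mu$ under weak convergence.

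By hypothesis, $\gamma_\mu(\bar x,S)\ne0$ for some $\mu,\bar x,S$. Let $u_*\in(0,1)$ be the mass that $\mu*\mathcal N(0,S^2)$ assigns to $(-\infty,\bar x]$. Let $Q_\theta$ be the quantile function of $\mu$ clipped to $[-1/\theta,1/\theta]$. Define $p_0$ as the law of

$$
Q_\theta(U)+\theta\operatorname{sign}(U-u_*),\qquad U\sim\mathrm{Unif}(0,1).
$$

This law has compact support. It gives no mass to the open interval of radius $\theta$ around $z_*=Q_\theta(u_*)$, and it has mass $u_*$ to the left of that interval. It converges weakly to $\mu$ as $\theta\to0$.

Let $F_s$ be the distribution function of $p_s$, and put $x_*(s)=F_s^{-1}(u_*)$. By continuity, we can fix $\theta$ small and then $S'<S$ close to $S$ so that

$$
I:=\int_{S'}^Sp_s(x_*(s))\,\gamma_{p_0}(x_*(s),s)\,\frac{ds}s\ne0.
$$

*The mass error.* Take $h=j^{-1}\log(S/S')$ with integers $j\to\infty$. Use the grid $Se^{-nh}$, stopped at its first node $a$ below $h^{p+1}$. Consider the two runs with $\sigma_{\max}=S$ and $\sigma_{\max}=S'$. Both satisfy (8) for large $j$. Their regularized steps agree on the common part of the grid and are increasing diffeomorphisms of $\mathbb R$.

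Let $z(s)$ be the regularized trajectory with $z(a)=z_*$, and put $u(s)=F_s(z(s))$. For the run started at $s\in\{S,S'\}$, monotonicity gives $\tilde q((-\infty,z_*])=u(s)$.

Suppose that $|u(S)-u_*|\le|I|h^p/3$. On a fixed compact neighborhood of the curve $\{(x_*(s),s):S'\le s\le S\}$, the functions $M_s$ are uniformly bounded, so the cutoff equals $1$ for small $h$. The exact flow preserves $u$. Within this neighborhood, the perturbation at a node $s$ changes $u$ by

$$
h^{p+1}p_s(z(s))\,\gamma_{p_0}(z(s),s)+O(h^{p+2}).
$$

There are $O(1/h)$ nodes in $[S',S]$. By induction, $z(s)=x_*(s)+O(h^p)$ at all of them. Summing the changes gives $u(S')-u(S)=(I+o(1))h^p$, and hence $|u(S')-u_*|\ge|I|h^p/3$ for large $j$.

Thus, for each large $j$, one of the two runs has mass error at least $|I|h^p/3$. Fix a starting level for which this happens infinitely often.

*The transport cost.* Along that sequence, every coupling of $\tilde q$ and $p_0$ puts its two points on opposite sides of $z_*$ with probability at least $|I|h^p/3$. Such points are at least $\theta$ apart. Therefore

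$$
W_i(\tilde q,p_0)\ge\theta\big(|I|h^p/3\big)^{1/i},\qquad i=1,2.
$$

By (16), $W_2(q_{h,0},\tilde q)=O(a)=O(h^{p+1})$. The triangle inequality proves both lower bounds. ∎
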